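# A short proof of identifiability in adaptive partition factor analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive partition factor analysis lets each unit switch specific latent factors on or off. Its main theoretical guarantee, due to Bortolato and Canale, is that specific factors with linearly independent loadings cannot be rewritten so that one of them becomes shared. In this paper, we prove this theorem in a few lines from two elementary facts: $A$ and $AA^\top$ have the same column space, and coordinates in a basis are unique. The proof allows arbitrary alternative loadings and needs no separate bound on the number of factors. The same facts identify the activation pattern, and a single commutation relation gives the companion theorem on rotations. Two examples delimit the scope of these results.

*Keywords:* Factor models; Identifiability; Information switching; Multi-study factor analysis.

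## 1 Introduction

When the same variables are measured in several populations, it is natural to ask which part of their dependence is common to all of them. The multi-study factor model of De Vito et al. (2019, 2021) answers this question with two sets of latent factors, one shared and one specific to each study. The answer is interpretable only if a signal labelled as specific cannot equally well be labelled as shared. The failure of this property is called *information switching*.

De Vito et al. (2019) guard against it through a rank condition on the concatenated loading matrices. Chandra et al. (2025) place the specific loadings in the span of the shared ones, and relate switching in that model to a nontrivial intersection of column spaces. Moran and Krishnan (2026) treat nonlinear models through anchor features. In another direction, Grabski et al. (2023) allow a factor to belong to any subset of the studies, and Bortolato and Canale (2024) allow it to belong to any subset of the units. The latter model is called adaptive partition factor analysis (APAFA).

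The main theorem on APAFA (Bortolato and Canale, 2024, Theorem 1) excludes information switching when the specific loadings have full column rank. The original argument introduces a rotation for each group, vectorizes the covariance matrices into a linear system with Kronecker structure, and applies the Rouché–Capelli theorem. A second theorem, on rotational ambiguity, is obtained by a case analysis of overlapping orthogonal blocks. We know of no other proofs of these statements.

In this paper, we replace the first argument with one observation: the loadings active for a unit span the column space of its specific covariance, whichever representation is used. A loading active for all units must then have a zero coordinate on every original loading. The idea of intersecting column spaces is not ours. It appears in Chandra et al. (2025, Lemma 1), and in dual form in the characterization of maximal lower bounds in the Löwner order (Stott, 2016, Theorem 3.1; see Humeniuk et al., 2026, Proposition 3.3, for finitely many matrices). Our contribution is to show that, for APAFA, it makes all the machinery above unnecessary. None of the cited results is used in our proofs.

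Section 2 sets out the model and contains the proofs. Section 3 gives two examples on the limits of the main theorem, and Section 4 concludes.

## 2 Adaptive partition factor analysis

### 2.1 Model specification

Given the activation indicators, the observation $y_i\in\mathbb R^p$ on unit $i=1,\dots,n$ satisfies

$$
y_i\sim N(0,\Omega_i),\qquad \Omega_i=\Lambda\Lambda^\top+W_i+\Sigma,\qquad W_i=\Gamma D_i\Gamma^\top. \tag{1}
$$

Here $\Lambda$ holds the shared loadings, $\Sigma$ is diagonal, and $\Gamma=(\gamma_1,\dots,\gamma_k)\in\mathbb R^{p\times k}$ holds the specific loadings. The matrix $D_i=\operatorname{diag}(\psi_i)$ is built from the $i$-th row of $\Psi=(\psi_{ih})\in\{0,1\}^{n\times k}$. Factor $h$ is *active* for unit $i$ if $\psi_{ih}=1$. We write $\Psi_h$ for the $h$-th column of $\Psi$, $1_n$ for the vector of ones, and $\operatorname{col}(A)$ for the column space of $A$. The same notation with a tilde refers to alternative parameters.

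### 2.2 Identification properties

**Definition 1.** A pair $\tilde\Gamma\in\mathbb R^{p\times m}$, $\tilde\Psi\in\{0,1\}^{n\times m}$ is a *representation with $m$ factors* if

$$
\tilde\Gamma\tilde D_i\tilde\Gamma^\top=W_i,\qquad i=1,\dots,n. \tag{2}
$$

*Information switching* occurs if some representation with $k$ factors has $\tilde\Psi_l=1_n$ for at least one $l$.

This is Definition 1 of Bortolato and Canale (2024), written for units instead of groups of units with equal covariance. Their definition also asks that $\tilde\Gamma\ne\Gamma$ and $\tilde\Psi\ne\Psi$. Omitting these requirements can only strengthen the following theorem.

**Theorem 1.** *Let $\Gamma$ have full column rank $k$, and let $\Psi_h\ne1_n$ for all $h$.*

*(a) In every representation, with any number of factors, $\tilde\Psi_l=1_n$ implies $\tilde\gamma_l=0$.*

*(b) If each of the $k$ factors is active for some unit, information switching does not occur.*

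*Proof.* For any real matrix $A$ we have $\operatorname{col}(AA^\top)=\operatorname{col}(A)$, because $x^\top AA^\top x=\|A^\top x\|^2$ shows that $AA^\top$ and $A^\top$ have the same kernel. Taking $A=\Gamma D_i$ and $A=\tilde\Gamma\tilde D_i$, both of which satisfy $AA^\top=W_i$, gives

$$
V_i:=\operatorname{span}\{\gamma_h:\psi_{ih}=1\}=\operatorname{span}\{\tilde\gamma_l:\tilde\psi_{il}=1\}. \tag{3}
$$

(a) If $\tilde\Psi_l=1_n$, then $\tilde\gamma_l$ lies in every $V_i$. Write $\tilde\gamma_l=\sum_h c_h\gamma_h$, where the coefficients are unique by the rank assumption. For each $h$ there is a unit $i$ with $\psi_{ih}=0$, and $\tilde\gamma_l\in V_i$ forces $c_h=0$. Hence $\tilde\gamma_l=0$.

(b) Each $\gamma_h$ lies in some $V_i$, so $\operatorname{col}(\Gamma)\subseteq\operatorname{col}(\tilde\Gamma)$ by (3). If $\tilde\Gamma$ has $k$ columns, they are therefore linearly independent. None of them is zero, and (a) applies. ∎

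Part (b) is the theorem of Bortolato and Canale (2024), without their hypothesis $k<p(p+1)/2$. That every factor is active somewhere is implicit in their statement and explicit in the proof of their Theorem 2. It cannot be omitted: if $\Psi_h=0$, replacing $(\gamma_h,\Psi_h)$ by $(0,1_n)$ gives a vacuous instance of switching. Part (a) needs no such convention. It shows that an always-active factor can carry no variance, even when factors are unused or the alternative model is overfitted.

Equation (3) also determines the activation pattern, which is Corollary 1 of the original paper.

**Corollary 1.** *Let $\Gamma$ have full column rank, and let each factor be active for some unit. In every representation with $k$ factors, $\tilde\Psi$ equals $\Psi$ up to a permutation of the columns.*

*Proof.* As in part (b), $\operatorname{col}(\Gamma)\subseteq\operatorname{col}(\tilde\Gamma)$, so $\tilde\Gamma=\Gamma P$ with $P$ invertible. Some term in the expansion of $\det P$ is nonzero. We can thus reorder the alternative factors so that $P_{hh}\ne0$ for all $h$.

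If $\tilde\psi_{ih}=1$, then $\tilde\gamma_h$ lies in $V_i$ and has a nonzero coefficient on $\gamma_h$, so $\psi_{ih}=1$. Hence $\tilde\psi_i\le\psi_i$ entrywise. By (3) and linear independence, both vectors contain exactly $\dim V_i$ ones, so they are equal. ∎

We next consider the loadings, under the following condition of Bortolato and Canale (2024).

**Definition 2.** The pattern $\Psi$ is *non-replicable* if its columns are pairwise distinct.

Every orthogonal $P$ satisfies $(\Gamma P)(\Gamma P)^\top=\Gamma\Gamma^\top$. The question is which of them also preserve each $W_i$, or equivalently each $\Omega_i$.

**Theorem 2.** *Let $\Gamma$ have full column rank, let $\Psi$ be non-replicable, and let $P$ be a $k\times k$ orthogonal matrix. Then $(\Gamma P,\tilde\Psi)$ is a representation for some $\tilde\Psi$ if and only if $P$ is a signed permutation matrix. In that case $\tilde\Psi$ is obtained from $\Psi$ by the same permutation. In particular, $(\Gamma P,\Psi)$ is a representation if and only if $P$ is diagonal with entries $\pm1$.*

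*Proof.* Since $\Gamma$ has a left inverse, (2) is equivalent to $P\tilde D_iP^\top=D_i$, that is, to $P\tilde D_i=D_iP$ for all $i$. Entry by entry, this reads

$$
P_{hl}\,(\tilde\Psi_l-\Psi_h)=0\qquad\text{for all }h,l. \tag{4}
$$

The $\Psi_h$ are distinct, so (4) allows at most one nonzero entry in each column of $P$. An orthogonal matrix with this property is a signed permutation matrix. Conversely, if the nonzero entries of $P$ are $P_{\pi(l),l}=\pm1$, then (4) holds exactly when $\tilde\Psi_l=\Psi_{\pi(l)}$ for all $l$. This gives $\tilde\Psi=\Psi$ exactly when $\pi$ is the identity. ∎

The original Theorem 2 is worded in terms of permutation matrices. The signs are needed, as $P=-I_k$ shows, and the version above is the one at which the original proof arrives.

Theorem 2 concerns rotations of $\Gamma$ only, but no other alternatives exist. To see this we use the classical device of multiplying one matrix of a jointly diagonalized family by the inverse of another (Harshman, 1970; Leurgans et al., 1993).

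**Corollary 2.** *Under the assumptions of Corollary 1, every representation with $k$ factors has $\tilde\Gamma=\Gamma P$ with $P$ orthogonal. If $\Psi$ is also non-replicable, this representation is unique up to the order and signs of the factors.*

*Proof.* By Corollary 1 and its proof, after reordering we have $\tilde\Psi=\Psi$ and $\tilde\Gamma=\Gamma P$ with $P$ invertible. Then $D_i=PD_iP^\top$. Summing over $i$ gives $N=PNP^\top$, where $N=\sum_iD_i$ is diagonal with positive entries $n_h$. Therefore $D_iN^{-1}=P(D_iN^{-1})P^{-1}$, so $P_{hl}\neq0$ implies $\Psi_h/n_h=\Psi_l/n_l$.

Proportional nonzero binary vectors are equal, so $P_{hl}\ne0$ implies $n_h=n_l$. Thus $PN=NP$, whence $N=NPP^\top$ and $PP^\top=I_k$. The last claim follows from Theorem 2. ∎

## 3 Illustrations

### 3.1 More specific factors than variables

The rank condition in Theorem 1 forces $k\le p$, and one extra factor is enough for the conclusion to fail.

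Take $n=2$, $k=p+1$ and $\Gamma=(B,g)$, where $B$ is any invertible $p\times p$ matrix and $g\ne0$. Let the columns of $B$ be active only for unit 1, and $g$ only for unit 2. Put $c=\|B^{-1}g\|$ and choose an orthogonal $Q$ with first column $B^{-1}g/c$. Then $BQ=(v,B_0)$ with $v=g/c$, so

$$
W_1=vv^\top+B_0B_0^\top,\qquad W_2=c^2vv^\top .
$$

Now define the $p\times(p+1)$ matrix

$$
\tilde\Gamma=\big(\min(1,c)\,v,\;\;B_0,\;\;|1-c^2|^{1/2}v\big).
$$

Activate its first column for both units and $B_0$ for unit 1. Activate its last column for unit 1 if $c\le1$, and for unit 2 otherwise. This reproduces $W_1$ and $W_2$, and the nonzero first column is active for every unit.

For this pattern, switching therefore occurs for almost every $\Gamma$, although $k<p(p+1)/2$ when $p\ge3$. Lemmas 1 and 2 of Bortolato and Canale (2024) use that bound in place of the rank condition, and should use $k\le p$ instead. When $k\le p$, a matrix $\Gamma$ with a joint density has full column rank almost surely, and Theorem 1 applies.

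The example also shows why $\tilde\Gamma$ must be left free, as it is in (3). The linear system in the original proof keeps $\Gamma$ fixed, and has a unique solution whenever the matrices $\gamma_h\gamma_h^\top$ are linearly independent. They are independent here whenever $g$ is not proportional to a column of $B$, and yet switching occurs.

### 3.2 Changing the shared covariance

Definition 1 keeps each $W_i$ fixed, so it does not address alternatives that also change $\Lambda\Lambda^\top$. Such alternatives can exist, as a hyperbolic rotation of the kind studied by Stott (2016) shows.

Let $a,b$ be linearly independent, and take $\Lambda=\Gamma=(a,b)$, $W_1=aa^\top$ and $W_2=bb^\top$. Set $\tilde a=a\cosh t+b\sinh t$ and $\tilde b=a\sinh t+b\cosh t$. Then

$$
\tilde a\tilde a^\top-aa^\top=\tilde b\tilde b^\top-bb^\top=\Lambda E_t\Lambda^\top,\qquad
E_t=\sinh t\begin{pmatrix}\sinh t&\cosh t\\ \cosh t&\sinh t\end{pmatrix}.
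$$

For small $t\ne0$, the loadings $\tilde\Lambda=\Lambda(I_2-E_t)^{1/2}$ and $\tilde\Gamma=(\tilde a,\tilde b)$ give the same $\Omega_1$ and $\Omega_2$, while $\tilde\Lambda\tilde\Lambda^\top\ne\Lambda\Lambda^\top$. Theorem 1 thus says that no factor can be transferred from the specific part to the shared part. It does not say that the shared part is determined by the $\Omega_i$.

## 4 Discussion

The resistance of APAFA to information switching comes from the subspaces $V_i$. They do not depend on the representation, and they intersect only in zero when the loadings are independent and no factor is always active.

Since (3) depends only on which factors are active, the proof of Theorem 1 carries over to arbitrary nonnegative factor variances, with $\Gamma D_i^{1/2}$ in place of $\Gamma D_i$. It also covers the partially shared factors of Grabski et al. (2023), by letting $i$ index studies and collecting the common factors in $\Lambda$.

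## References

Bortolato, E. and Canale, A. (2024). Adaptive partition factor analysis. arXiv:2410.18939. Numbering follows the version dated January 2026.

Chandra, N. K., Dunson, D. B. and Xu, J. (2025). Inferring covariance structure from multiple data sources via subspace factor analysis. *Journal of the American Statistical Association*. Numbering follows arXiv:2305.04113.

De Vito, R., Bellio, R., Trippa, L. and Parmigiani, G. (2019). Multi-study factor analysis. *Biometrics* 75, 337–346.

De Vito, R., Bellio, R., Trippa, L. and Parmigiani, G. (2021). Bayesian multistudy factor analysis for high-throughput biological data. *The Annals of Applied Statistics* 15, 1723–1741.

Grabski, I. N., De Vito, R., Trippa, L. and Parmigiani, G. (2023). Bayesian combinatorial multistudy factor analysis. *The Annals of Applied Statistics* 17(3), 2212.

Harshman, R. A. (1970). Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics* 16, 1–84.

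Humeniuk, A., Jarry-Bolduc, G., Pascua, P. and Williams, N. (2026). An algorithm to exactly compute minimal upper bounds in the Loewner order. arXiv:2606.18173.

Leurgans, S. E., Ross, R. T. and Abel, R. B. (1993). A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications* 14, 1064–1083.

Moran, G. E. and Krishnan, A. (2026). Nonlinear multi-study sparse factor analysis. arXiv:2601.18128.

Stott, N. (2016). Maximal lower bounds in the Löwner order. arXiv:1612.05664.
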